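\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{Definition}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{Finite-gain $L_p$-stabilization of linear systems subject to input saturation using noisy output measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract} Consider the system $\dot x=Ax+B\sigma(u+d)$, $y=Hx+w$, where $\sigma$ is a continuous saturation function of which only two sector constants are known, $d$ is an actuator disturbance and $w$ is a measurement noise, both of arbitrary size. We seek a finite-dimensional output feedback which is globally asymptotically stabilizing and gives a finite $L_p$-gain from $(d,w)$ to the state and the control, with the same gain for all $p\in[1,\infty]$. We prove that one exists if and only if $(A,B)$ is stabilizable, $(H,A)$ is detectable and $A$ has no eigenvalue with positive real part. Under these conditions, the gain from $d$ to $x$ can be made arbitrarily small if and only if $(A,B,H)$ is strongly detectable. This applies to the $n$-th integrator when only $x_1+w$ is measured. We also show that, for the $n$-th integrator with $n\geq2$ and $\sigma$ locally Lipschitz, no continuous static feedback of $x+w$ has a finite $L_\infty$-gain from $(d,w)$ to $x$.

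\section{Introduction}

This paper is concerned with the robust global stabilization of the saturated linear system
\begin{equation}\label{sys}
(\Sigma)\qquad \dot x=Ax+B\sigma(u+d),\qquad y=Hx+w,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^q$ and $\sigma$ is a saturation function, for instance $\sigma(z)=z/\max(1,|z|)$. The controller has access to $y$ only, and no bound on $d$ or $w$ is known. One wants the closed loop to be globally asymptotically stable (GAS) when $d=w=0$ and to satisfy, from zero initial conditions,
\begin{equation}\label{goal}
\|x\|_p\leq\gamma_d\|d\|_p+\gamma_w\|w\|_p,\qquad 1\leq p\leq\infty .
\end{equation}
The model case is the $n$-th integrator, where $A$ is the nilpotent Jordan block $J_n$ and $B$ is the last basis vector $e_n$.

Without disturbances, the problem is well understood. Saturated linear feedbacks fail for three or more integrators \cite{Fuller}, and Teel \cite{Teel} overcame this with nested saturations. Sussmann, Sontag and Yang \cite{SSY} then obtained GAS by output feedback for every stabilizable and detectable system with no eigenvalue in the open right half-plane.

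As regards gains, Liu, Chitour and Sontag \cite{LCS} obtained finite $L_p$-gains, by state feedback and by output feedback with noise, when $A$ is neutrally stable. This assumption already excludes the double integrator, which is studied in \cite{Chi01}. For nontrivial Jordan blocks on the imaginary axis, Megretski \cite{Meg} introduced a gain scheduling based on Riccati equations, which gives an $L_2$ bounded-input bounded-output property by output feedback. Building on it, Saberi, Hou and Stoorvogel \cite{SHS} reached a finite, and even arbitrarily small, gain from $d$, by static feedback of the exact state. Chitour, Harmouche and Laghrouche \cite[Theorem 3]{CHL}, whose work is our starting point, did the same for the $n$-th integrator with an explicit discontinuous state feedback. Bounded responses to certain disturbances acting outside the saturation are obtained in \cite{WSGS,CHL}. Thus, beyond neutrally stable systems, the general finite-gain results known to us require $H=Id_n$ and $w=0$.

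Noise creates a difficulty of scale. If the state of the saturated $n$-th integrator remains of large size $M$, then $x_n$ is at most of size $M^{1/n}$. An estimate such as Eq.~\eqref{goal} requires the loop to work at that size under a noise proportional to $M$. The coordinates $x_2,\dots,x_n$, which provide the damping, are then buried in the noise, even when they are measured.

In this paper, we characterize the systems for which Eq.~\eqref{goal} can be achieved together with GAS (Theorem~\ref{th-main}). The conditions of \cite{SSY}, which are necessary for GAS alone, turn out to suffice. A single locally Lipschitz controller of dimension at most $5n/2$ works for all $p\in[1,\infty]$ and for all continuous saturation functions in a prescribed sector. Moreover, $\gamma_d$ can be taken arbitrarily small, with a possibly larger controller, exactly when the system is also strongly detectable in the sense of Hautus \cite{Hau}. In particular, the gains of \cite{CHL} can be obtained from the noisy position $x_1+w$ alone. We do not claim that $\gamma_w$ is small. Theorem~\ref{th-static} shows that controller dynamics are needed: for the $n$-th integrator with $n\geq 2$ and a locally Lipschitz saturation, neither a continuous static state feedback nor the feedback of \cite{CHL} has a finite $L_\infty$-gain from $(d,w)$, even if the estimate includes a term depending on the initial state.

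The proof has two main ingredients. The first is a state feedback in which each Jordan block has its own time scale. It tolerates estimation errors that are measured with a suitable anisotropic function $N$. The second is a nonlinear filter which converts an estimate that is accurate in the Euclidean norm into one that is accurate in the sense of $N$, with a linear gain in every $L_p$.

Several tools are borrowed. The Lyapunov function of one block is a variant of Korobov's controllability function \cite{Kor}, and it is homogeneous in the bi-limit in the spirit of \cite{APA}. Gradient feedbacks against actuator disturbances go back to \cite{Son}, and the use of a low and a high gain parameter follows \cite{SHS}. Oscillatory modes are handled by adding a small corrector to the Lyapunov function, a standard device \cite{MM}; see \cite{Chi21} for a related averaging argument. The filter uses dynamic scaling as in \cite{PJ}, except that a large innovation lowers the bandwidth. For $p=\infty$ its accuracy at large noise is of Landau--Kolmogorov order, like that of the differentiators in \cite{Lev,SH1,SH2}, and the adaptation of a window length to the noise appears in \cite{SH1}.

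\section{Notations and main definitions}

We write $e_1,\dots,e_k$ for the canonical basis of $\R^k$ and $J_k$ for the matrix with $J_ke_1=0$ and $J_ke_i=e_{i-1}$, $i\geq2$. When the length $k$ is clear, we set
$$
G=\mathrm{diag}(k,\dots,1),\qquad D_r=\mathrm{diag}(r^k,\dots,r),\qquad\hbox{so that } D_r^{-1}J_kD_r=r^{-1}J_k .
$$
The imaginary unit is $\ii$. The space $\CC^k$ is regarded as a real Euclidean space with $\ip{X}{Y}=\mathrm{Re}\,X^*Y$, and gradients and transposes refer to this structure. For $P>0$, let $|X|_P=\ip{X}{PX}^{1/2}$.

The letters $c,C$ denote positive constants which may change from line to line. They depend on $A,B,H$ and on the sector constants $a,b$ below. Unless otherwise stated, they do not depend on the tuning parameters $\ep,h,\mu$ introduced later. We write $f\asymp f'$ for $cf\leq f'\leq Cf$, and $t_+=\max(t,0)$. For $t\geq0$, set
$$
s(t)=\min(1,t),\qquad \ell(t)=t\,s(t).
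$$
Then $t\leq s(t)+\ell(t)$ and $\ell(t+t')\asymp\ell(t)+\ell(t')$. Distinguishing whether $t'\leq\eta t$ or not, one also gets
\begin{equation}\label{young}
s(t)\,t'\leq\eta\,\ell(t)+\eta^{-1}\ell(t'),\qquad 0<\eta\leq1 .
\end{equation}

\begin{Definition}\label{def-sat}
For $0<a\leq b$, the class $\cS(a,b)$ of saturation functions consists of the continuous maps $\sigma:\R^m\to\R^m$ such that
$$
\ip{z}{\sigma(z)}\geq a\,\ell(|z|),\qquad|\sigma(z)|\leq b\,s(|z|),\qquad z\in\R^m .
$$
\end{Definition}

Every $S$-function of \cite{CHL} belongs to such a class, and so does any map acting by $S$-functions on each coordinate. No monotonicity, symmetry or limit at infinity is assumed. The constants $a,b$ are fixed from now on. Exogenous signals are locally integrable, solutions are in the sense of Carath\'eodory, and all statements concern every solution. We denote by $v=\sigma(u+d)$ the actual input of the plant.

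Let $\|f\|_{p,T}$ be the $L_p$-norm of $f$ on $[0,T]$, and let $\|f\|_{as}=\mathrm{ess}\limsup_{t\to\infty}|f(t)|$. The symbol $\cB$ stands for a \emph{bias}, i.e., a term $\beta(|Z(0)|)$, where $Z$ is the full state of the system at hand and $\beta:\R_+\to\R_+$ is nondecreasing with $\beta(t)=O(t)$ as $t\to0$. The function $\beta$ may depend on all the design parameters, but not on $p$, $T$, $\sigma$ or the signals.

\emph{An inequality written with the bare symbol $\|\cdot\|$ has the following meaning.} It holds for $\|\cdot\|_{p,T}$, for all $p\in[1,\infty]$ and $T>0$, with the same constants. When the exogenous signals are essentially bounded, it also holds for $\|\cdot\|_{as}$, with $\cB$ replaced by zero.

We will sometimes absorb a term into the left-hand side of such an inequality, which requires that term to be finite. For $\|\cdot\|_{p,T}$ this will be obvious. For $\|\cdot\|_{as}$ it follows by first running the argument with $\|\cdot\|_{\infty,T}$.

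\begin{Definition}\label{def-stab}
A controller is a system $\dot\chi=f_c(\chi,y)$, $u=k_c(\chi)$, with a forward invariant state space $\R^{n_1}\times\R_+^{n_2}$, where $f_c,k_c$ are locally Lipschitz and vanish at the origin. It is a finite-gain stabilizer for $(\Sigma)$, with gains $(\gamma_d,\gamma_w)$, if there is $\gamma>0$ such that, for all $\sigma\in\cS(a,b)$, all $d,w$ and all initial states, the maximal closed-loop solutions $Z=(x,\chi)$ are defined on $\R_+$ and
\begin{equation}\label{FG}
\|x\|\leq\gamma_d\|d\|+\gamma_w\|w\|+\cB,\qquad \|\chi\|+\|u\|\leq\gamma\,(\|d\|+\|w\|)+\cB .
\end{equation}
\end{Definition}

\begin{rem}\label{rem-gas}
Eq.~\eqref{FG} contains Eq.~\eqref{goal}, as well as the asymptotic gain estimate used in \cite{CHL} for $p=\infty$. It also implies GAS when $d=w=0$. Indeed, $p=\infty$ gives stability and boundedness, and $p=1$ shows that $Z$, whose derivative is bounded, is integrable, so that $Z(t)\to0$. For small $Z(0)$ the same two estimates give $T|Z(T)|\leq C'\int_0^T|Z|\leq C''|Z(0)|$, hence local exponential stability.
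\end{rem}

We will use the following hypotheses.
\begin{itemize}
\item[(H1)] The pair $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part.
\item[(H2)] The pair $(H,A)$ is detectable.
\item[(H3)] (Strong detectability.) If $\mathrm{Re}\,\lambda\geq0$, $x_*\in\CC^n$ and $v_*\in\CC^m$ satisfy $(\lambda-A)x_*=Bv_*$ and $Hx_*=0$, then $x_*=0$.
\end{itemize}

The next lemma is the reason why our gains do not depend on $p$.

\begin{lemma}\label{lem-comp}
Let $\alpha:\R_+\to\R_+$ be continuous and nondecreasing with $\alpha(0)=0$. Let $f\geq0$ be measurable and $W\geq0$ locally absolutely continuous, with $\dot W\leq-\alpha(W)+f$ a.e. on $\{W>0\}$. Then
$$
\|\alpha(W)\|_{p,T}\leq\|f\|_{p,T}+2\max\big(W(0),\alpha(W(0))\big),\qquad\|\alpha(W)\|_{as}\leq\|f\|_{as}.
$$
\end{lemma}

{\bf Proof.} Since $\dot W=0$ a.e. on $\{W=0\}$, the differential inequality holds a.e. For finite $p$, Young's inequality gives
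$$
\frac{d}{dt}\int_0^{W}\alpha^{p-1}\leq\alpha(W)^{p-1}\big(f-\alpha(W)\big)\leq\frac1p\big(f^p-\alpha(W)^p\big).
$$
Hence $\|\alpha(W)\|_{p,T}^p\leq\|f\|_{p,T}^p+pW(0)\alpha(W(0))^{p-1}$, and one uses $p^{1/p}\leq2$. The case $p=\infty$ follows by letting $p\to\infty$. Finally, if $M>\|f\|_{as}$, then for large times $W$ decreases at a rate bounded away from zero whenever $\alpha(W)>M$. It therefore enters the interval $\{\alpha\leq M\}$ and stays there.\eop

\section{Preliminary solution by state feedback}\label{sec-sf}

Assume (H1) throughout this section. By the real Jordan decomposition, there are linear coordinates $\zeta=(\zeta^0,\zeta^1,\dots,\zeta^{j_*})$ in which $\dot x=Ax+Bv$ reads
\begin{equation}\label{jordan}
\dot\zeta^0=A_0\zeta^0+B^0v,\qquad\dot\zeta^j=(\ii\nu_j+J_{k_j})\zeta^j+B^jv,\quad 1\leq j\leq j_* .
\end{equation}
Here $A_0$ is Hurwitz and $\zeta^j\in\KK_j^{k_j}$, with $\KK_j=\R$ if $\nu_j=0$ and $\KK_j=\CC$ if $\nu_j>0$. We regard $\zeta^0$ as a block of length $k_0=1$ with one vector-valued coordinate. Blocks of either kind may be absent, and the corresponding terms are then zero.

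For $\ep\in(0,1]$ and a constant $\Lambda>0$ fixed below, set $X^j=\Lambda D_\ep\zeta^j$ and $B^j_\ep=\ep^{-1}D_\ep B^j$ for all $j\geq0$. Then
\begin{equation}\label{scaled}
\dot X=A_\ep X+\ep\Lambda B_\ep v,\qquad (A_\ep X)^0=A_0X^0,\quad(A_\ep X)^j=(\ii\nu_j+\ep J_{k_j})X^j\ \ (j\geq1).
\end{equation}
The last row of $B_\ep^j$ is that of $B^j$, and its other rows are $O(\ep)$.

The size of a block $X\in\KK^k$ is measured by
\begin{equation}\label{gauge}
N(X)=\sum_{i=1}^k\Big(|X_i|+|X_i|^{\frac{k}{k-i+1}}\Big).
\end{equation}
For the full state we set $N_0=|X^0|$, $N_j=N(X^j)$ for $j\geq1$, and $N=N(X)=\sum_{j\geq0}N_j$. Note that $|X|\leq N(X)$, that $N(X)\asymp|X|$ on bounded sets, and that $N(X+E)\leq C(N(X)+N(E))$.

The following lemma, which concerns one block, is proved in Appendix.

\begin{lemma}\label{lem-block}
Let $k\geq1$ and $\KK\in\{\R,\CC\}$. There is a real-analytic function $V:\KK^k\to\R_+$, invariant under multiplication of $X$ by scalars of modulus one, such that, with $g=(\nabla V)_k$,
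\begin{gather}
V\asymp\ell(N)(1+N)^{1/k},\qquad|\nabla V|\leq CN,\label{V1}\\
|\partial_{X_i}\nabla V|\leq C(1+N)^{(i-1)/k},\quad1\leq i\leq k,\label{V2}\\
\ip{\nabla V}{J_kX}\leq-c\,\ell(N)+Cs(N)|g|.\label{V3}
\end{gather}
\end{lemma}

Let $V_j(X^j)$ and $g_j(X^j)$ be these functions for the block $j\geq1$. Let $V_0=|X^0|^2_{P_0}$, where $A_0^TP_0+P_0A_0=-Id$. It satisfies Eqs.~\eqref{V1} and \eqref{V2} with $k=1$.

The sum of the $V_j$ need not be a control Lyapunov function, because the blocks share the input. We therefore correct it, and we do so for each of the nested families
$$
I_k=\{j\geq0:\ k_j\geq k\},\qquad 1\leq k\leq\bar k:=\max_jk_j .
$$
The last coordinates of the blocks $j\in I_k\setminus\{0\}$ form a quotient of System~\eqref{jordan}. Its drift $\Omega_k=\mathrm{diag}(\ii\nu_j)$ is skew-symmetric, and we denote its input matrix by $K_k^T$. Being a quotient, it is stabilizable, so $\Omega_k-K_k^TK_k$ is Hurwitz by the Hautus test. Let $Q_k>0$ solve
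$$
Q_k(\Omega_k-K_k^TK_k)+(\Omega_k-K_k^TK_k)^TQ_k=-Id .
$$
With $g^{(k)}=(g_j)_{j\in I_k\setminus\{0\}}$, $N^{(k)}=\sum_{j\in I_k}N_j$ and a constant $\theta>0$, define
\begin{equation}\label{defV}
\Phi_k=\big(1+|g^{(k)}|^2_{Q_k}\big)^{1/2}-1,\qquad\cV_k=\sum_{j\in I_k}V_j+\ep\theta\Phi_k,\qquad\omega_k=B_\ep^T\nabla\cV_k .
\end{equation}
Write $\cV=\cV_1$ and $\omega=\omega_1$. The state feedback is the real-analytic function
\begin{equation}\label{sf}
u=-h\,\omega(X),\qquad h\geq1 .
\end{equation}
The functions $\cV_k$ with $k\geq2$ only serve in the analysis.

The argument rests on the inequalities below, which are established in Appendix. There are constants $\theta,C_1>0$ such that, for $\ep$ small enough and every $k$,
\begin{equation}\label{clf}
\ip{\nabla\cV_k}{A_\ep X}\leq\ep\big(-c\,\ell(N^{(k)})+C_1\ell(|\omega_k|)\big).
\end{equation}
Furthermore, for every $\eta>0$ there is $C_\eta>0$, independent of $\ep$, such that
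\begin{gather}
\cV_k\asymp\sum_{j\in I_k}V_j,\qquad|\nabla\cV_k|+|\omega_k|\leq CN^{(k)},\qquad|\omega-\omega_k|\leq C\Big(\sum_{k_j<k}N_j+\ep N\Big),\label{size}\\
|\omega(X+E)-\omega(X)|\leq\eta N(X)+C_\eta N(E).\label{incr}
\end{gather}
Finally, for $\sigma\in\cS(a,b)$, $h\geq1$ and $Y,d\in\R^m$,
\begin{equation}\label{sat}
\ip{Y}{\sigma(-hY+d)}\leq s(h|Y|)\Big(-\frac a4|Y|+C\frac{|d|}{h}\Big).
\end{equation}
None of these inequalities involves $\Lambda$, and we now fix $\Lambda=4C_1/a$.

\begin{theorem}\label{th-sf}
Assume (H1). There exist $\ep_0,\Gamma>0$ and, for each $\ep\in(0,\ep_0]$, a constant $\Gamma_\ep>0$ with the following property. For $\ep\in(0,\ep_0]$, $h\geq1$ and $\sigma\in\cS(a,b)$, every solution of Eq.~\eqref{scaled} with $v=\sigma(-h\omega(X)+d)$ satisfies
\begin{equation}\label{sf-est}
\|N(X)\|\leq\Gamma\|d\|+\cB\qquad\hbox{and}\qquad\|N(X)\|\leq\frac{\Gamma_\ep}{h}\|d\|+\cB .
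\end{equation}
\end{theorem}

{\bf Proof.} Solutions are global since $v$ is bounded. Write $v=\sigma(-h\omega_k+d_k)$ with $d_k=d+h(\omega_k-\omega)$. One has $\dot\cV_k=\ip{\nabla\cV_k}{A_\ep X}+\ep\Lambda\ip{\omega_k}{v}$. By Eqs.~\eqref{clf}, \eqref{size}, \eqref{sat} and the choice of $\Lambda$,
\begin{equation}\label{key}
\dot\cV_k\leq\ep\Big(-c\,\ell(N^{(k)})+C|d_k|\min(N,1/h)\Big).
\end{equation}
When Lemma~\ref{lem-comp} is applied below, the common factor $\ep$ only affects the bias.

\emph{Step 1: small states.} Take $k=1$, so that $d_1=d$. Since $s(\cV)\asymp s(N)^2\leq\ell(N)$, Lemma~\ref{lem-comp} with $W=\cV$ gives
\begin{equation}\label{st1}
\|s(N)^2\|\leq\frac Ch\|d\|+\cB .
\end{equation}
Next, $W=\cV+\sqrt\cV$ is a locally Lipschitz function of $X$ with $s(W)\asymp s(N)$, and $1+\frac1{2\sqrt\cV}\asymp\frac1{s(N)}$ for $X\neq0$. Eq.~\eqref{key} thus yields $\dot W\leq\ep(-c\,s(W)+C|d|)$ on $\{W>0\}$, whence
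\begin{equation}\label{st2}
\|s(N)\|\leq C\|d\|+\cB .
\end{equation}

\emph{Step 2: large states.} We proceed by increasing block length. Set $\ell_{<k}=\sum_{k_j<k}\ell(N_j)$ and $W_k=(\cV_k-1)_+$. On $\{W_k>0\}$ one has $N^{(k)}\geq c$, and this has two consequences there. First, all blocks of $I_k$ have length at least $k$, so Eq.~\eqref{V1} gives $\cV_k\leq C\ell(N^{(k)})^{1+1/k}$. Second, $1\leq Cs(N)^2$, so Eq.~\eqref{size} and $t\leq\ell(t)+1$ give
$$
\frac{|d_k|}h\leq Cf_k,\qquad f_k:=\frac{|d|}h+\ell_{<k}+\ep\,\ell(N)+s(N)^2 .
$$
By Eq.~\eqref{key}, $\dot W_k\leq\ep(-cW_k^{k/(k+1)}+Cf_k)$ on $\{W_k>0\}$. Hence $\|W_k^{k/(k+1)}\|\leq C\|f_k\|+\cB$.

Consider now a block with $k_j=k$. If $V_j\geq2$, then $W_k\geq V_j/2$ and $\ell(N_j)\leq CV_j^{k/(k+1)}\leq CW_k^{k/(k+1)}$. If $V_j<2$, then $N_j\leq C$ and $\ell(N_j)\leq Cs(N)^2$. Together with Eq.~\eqref{st1}, this proves
$$
\|\ell_{<k+1}\|\leq C\Big(\frac{\|d\|}h+\|\ell_{<k}\|+\ep\|\ell(N)\|\Big)+\cB .
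$$
Since $\ell_{<1}=0$ and $\ell(N)\leq C\ell_{<\bar k+1}$, induction on $k$ gives $\|\ell(N)\|\leq C(\|d\|/h+\ep\|\ell(N)\|)+\cB$. For $\ep_0$ small enough, we get
\begin{equation}\label{st3}
\|\ell(N)\|\leq\frac Ch\|d\|+\cB .
\end{equation}
As $N\leq s(N)+\ell(N)$, Eqs.~\eqref{st2} and \eqref{st3} prove the first inequality of Eq.~\eqref{sf-est}.

\emph{Step 3: the factor $1/h$.} In this step $\ep$ is fixed, and constants may depend on $\ep$ but not on $h$. Let $\cP>0$ be the Hessian of $\cV$ at the origin, $F=B_\ep^T\cP$ the differential of $\omega$ there, and $Y=FX$. Taylor's formula for $N\leq1$ and Eq.~\eqref{size} for $N\geq1$ give $|\omega-Y|\leq C\ell(N)$. Thus
$$
v=\sigma(-hY+d'),\qquad |d'|/h\leq|d|/h+C\ell(N).
$$
The second order terms of Eq.~\eqref{clf} at the origin give $\ip{\cP X}{A_\ep X}\leq-c|X|^2$ for $X\in\ker F$. The space $\ker F$ is the $\cP$-orthogonal complement of the range of $B_\ep$. Decompose accordingly $X=X'+X''$ with $X'\in\ker F$, so that $|X''|\leq C|Y|$. Then
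$$
\frac12\frac d{dt}|X'|_\cP^2=\ip{\cP X'}{A_\ep X}\leq-c|X'|^2+C|X'||Y|,
$$
and Lemma~\ref{lem-comp} applied to $|X'|_\cP$ gives
\begin{equation}\label{st4}
\|X\|\leq C\|Y\|+\cB .
\end{equation}

It remains to estimate $Y$. One has $\dot Y=FA_\ep X+Mv$, where $M=\ep\Lambda B_\ep^T\cP B_\ep$ is symmetric, nonnegative and has the same range as $F$. Let $M^+$ be its pseudo-inverse and $S=\ip{Y}{M^+Y}^{1/2}\asymp|Y|$. By Eq.~\eqref{sat},
$$
S\dot S=\ip{M^+Y}{FA_\ep X}+\ip Yv\leq C|Y||X|+s(h|Y|)\Big(-\frac a4|Y|+C\frac{|d'|}h\Big).
$$
Set $W=s(S)/h+s(S)^2$. On $\{0<S<1\}$ one has $\dot W=(2+\frac1{hS})S\dot S$, where $2+\frac1{hS}\asymp\frac1{s(h|Y|)}$. Moreover $|Y|/s(h|Y|)\leq|Y|+1/h$, and $|X||Y|\leq C\ell(N)$ on that set. Therefore
$$
\dot W\leq-c\,s(S)+C\Big(\frac{|d|+|X|}h+\ell(N)\Big).
$$
This also holds a.e. on $\{S\geq1\}$, where $\dot W=0$ a.e. and $\ell(N)\geq c$. Since $s(S)$ is an increasing function of $W$, Lemma~\ref{lem-comp} applies. Using $|Y|\leq C(s(S)+\ell(N))$ and Eq.~\eqref{st3}, we obtain $\|Y\|\leq C(\|d\|+\|X\|)/h+\cB$.

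With Eq.~\eqref{st4}, this gives $\|X\|\leq C\|d\|/h+\cB$ for all $h$ above some $h_0$. As $N\leq C(|X|+\ell(N))$, the second inequality of Eq.~\eqref{sf-est} follows for $h\geq h_0$. For $1\leq h\leq h_0$ it follows from the first one.\eop

\begin{rem}
For fixed $\ep$, $|x|$ is bounded by a constant times $N(X)$. Theorem~\ref{th-sf} therefore recovers the arbitrarily small state feedback gains of \cite{SHS,CHL}. What we need beyond these results is that it bounds $N(X)$ rather than $|x|$, that $\Gamma$ does not depend on $\ep$, and that the feedback satisfies Eq.~\eqref{incr}.
\end{rem}

\section{Solution to the finite-gain problem by output feedback}

We can now state the main result.

\begin{theorem}\label{th-main}
Let $0<a\leq b$.
\begin{itemize}
\item[$(i)$] System $(\Sigma)$ admits a finite-gain stabilizer if and only if (H1) and (H2) hold. In that case there is one of dimension at most $5n/2$.
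\item[$(ii)$] Assume (H1) and (H2). Then $(\Sigma)$ admits finite-gain stabilizers with $\gamma_d$ arbitrarily small if and only if (H3) holds.
\end{itemize}
\end{theorem}

\begin{rem}
The $n$-th integrator with $y=x_1+w$ satisfies (H1)--(H3), since $(\lambda-J_n)x=e_nv$ forces $x_{i+1}=\lambda x_i$ for $i<n$. Hypotheses (H2) and (H3) also hold whenever $H=Id_n$. Hence, for the plants of \cite{CHL} and \cite{SHS}, an arbitrarily small gain from $d$ is compatible with a finite gain from the noise. The proof shows that the conditions remain necessary when the controller is designed for a single known $\sigma\in\cS(a,b)$.
\end{rem}

The controller consists of a linear estimator, followed by a nonlinear filter and by the feedback \eqref{sf}. It contains no copy of $\sigma$. The first stage is classical, and we include the proof in order to have uniformity in $p$.

\begin{lemma}\label{lem-lin}
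Assume (H2). For some $\mu>0$ there is a strictly proper linear system with Hurwitz matrix, input $y$ and output $\tilde x$, such that, along $\dot x=Ax+Bv$, $y=Hx+w$,
\begin{equation}\label{lin}
\|\tilde x-x\|\leq\mu\|v\|+C_\mu\|w\|+\cB
\end{equation}
for a constant $C_\mu$. It can be taken of dimension $n$. Under (H3), such a system, possibly of larger dimension, exists for every $\mu>0$.
\end{lemma}

{\bf Proof.} For each of our seminorms, convolution with a finite measure on $\R_+$ has gain at most its total variation. Choose $L$ with $A_L=A-LH$ Hurwitz and let $\dot x_L=Ax_L+L(y-Hx_L)$. The error $\delta_L=x-x_L$ obeys $\dot\delta_L=A_L\delta_L+Bv-Lw$, so $\tilde x=x_L$ proves the first claim.

Assume (H3), and let $B'$ be an injective matrix with the same range as $B$. The polynomial matrix $\left(\begin{smallmatrix}\lambda-A_L&-B'\\H&0\end{smallmatrix}\right)$ has full column rank for $\mathrm{Re}\,\lambda\geq0$. By its Smith form, it has a real rational left inverse with all finite poles in $\mathrm{Re}\,\lambda<0$. The first block row $(T_1,T_2)$ of this inverse satisfies $T_1(\lambda-A_L)+T_2H=Id$ and $T_1B=0$. Hence
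$$
T_2H(\lambda-A_L)^{-1}B=(\lambda-A_L)^{-1}B .
$$
Choose an integer $i_*\geq1$ such that $(1+\tau\lambda)^{-i_*}T_2$ is strictly proper for $\tau>0$. Feed $y-Hx_L=H\delta_L+w$ into a minimal realization of this transfer matrix, and let $\tilde x$ be $x_L$ plus its output. Then $\tilde x-x$ is the output of a Hurwitz system with inputs $(v,w)$, whose transfer matrix from $v$ is
$$
\big((1+\tau\lambda)^{-i_*}-1\big)(\lambda-A_L)^{-1}B=-\tau\sum_{i=1}^{i_*}(1+\tau\lambda)^{-i}\,\lambda(\lambda-A_L)^{-1}B .
$$
Each $(1+\tau\lambda)^{-i}$ is the Laplace transform of a probability density, and $\lambda(\lambda-A_L)^{-1}B$ is that of a finite measure. The gain from $v$ is therefore $O(\tau)$.\eop

Eq.~\eqref{lin} bounds the Euclidean norm of the error, whereas Eq.~\eqref{incr} calls for $N$ of the error, which contains powers as high as $\bar k$. The second stage closes this gap by using the boundedness of $v$. Consider one block
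$$
\dot\zeta=(\ii\nu+J_k)\zeta+f,\qquad \zeta\in\KK^k,\quad |f(t)|\leq\bar f,
$$
where $\bar f>0$ is known, together with a measurement $\tilde\zeta=\zeta+\tilde w$. The filter has state $(z,r-1)\in\KK^k\times\R_+$ and is given by
\begin{equation}\label{filter}
\begin{aligned}
\dot z&=(\ii\nu+J_k)z+r^{-k-1}D_r\,l\,(\tilde\zeta_1-z_1),\\
\dot r&=\kappa\,r^{-k}|\tilde\zeta_1-z_1|-\tfrac12\big(1-r^{-1}\big),\\
\hat\zeta&=z+\frac{\tilde\zeta-z}{\max(1,|\tilde\zeta-z|/R_*)} .
\end{aligned}
\end{equation}
The half-line $r\geq1$ is forward invariant, and $\hat\zeta$ is the projection of $\tilde\zeta$ onto the closed ball of center $z$ and radius $R_*$.

\begin{proposition}\label{prop-filter}
There exist $l\in\R^k$ and $\kappa,R_*,C>0$, depending only on $k$ and $\bar f$, such that the solutions of Eq.~\eqref{filter} are defined on $\R_+$ and
\begin{equation}\label{filt-est}
\|N(\hat\zeta-\zeta)\|\leq C\|\tilde w\|+\cB,\qquad\|z-\zeta\|+\|r-1\|\leq C(\|\tilde w\|+\|f\|)+\cB .
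\end{equation}
\end{proposition}

{\bf Proof of Proposition~\ref{prop-filter}.} We construct in Appendix real symmetric matrices $\hat P,\hat R>0$ such that
\begin{equation}\label{Pobs}
\hat PG+G\hat P=\hat R,\qquad\hat PJ_k+J_k^T\hat P=e_1e_1^T-\hat R .
\end{equation}
Take $l=\frac12\hat P^{-1}e_1$. Set $\delta=z-\zeta$ and $\iota=r^{-k}(\tilde\zeta_1-z_1)=r^{-k}(\tilde w_1-\delta_1)$.

The noise may hide a large error from the filter, so $r$ need not reflect the size of $\delta$. We thus use a second scale in the analysis. For constants $\kappa',S_*>0$ chosen below, let $\varrho$ be the smallest number $\varrho\geq r$ such that $|D_\varrho^{-1}\delta|_{\hat P}\leq S_*$, and put
$$
\xi=D_\varrho^{-1}\delta,\qquad S=|\xi|_{\hat P}\leq S_*,\qquad U=(2\varrho-r)\,e^{\kappa'S}\geq1 .
$$
For $\delta\neq0$, the map $t\mapsto|D_t^{-1}\delta|_{\hat P}$ decreases from $\infty$ to $0$, with negative derivative by Eq.~\eqref{Pobs}. The point where it equals $S_*$ is smooth in $\delta\neq0$ and tends to zero with $\delta$, and $\varrho$ is the maximum of this point and $r\geq1$. Hence $\varrho,\xi,S,U$ are locally Lipschitz functions of $(\delta,r)$.

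A direct computation gives $\varrho\dot\xi=(\ii\nu\varrho+J_k-\dot\varrho G)\xi+\phi$, with $\phi_i=(r/\varrho)^{k-i}l_i\iota-\varrho^{i-k}f_i$. By Eq.~\eqref{Pobs},
\begin{equation}\label{xi}
\varrho\,\frac d{dt}S^2=|\xi_1|^2-(1+\dot\varrho)|\xi|^2_{\hat R}+2\ip{\hat P\xi}{\phi}.
\end{equation}

\emph{The set $\{\varrho=r\}$.} Almost everywhere on it, $\dot\varrho=\dot r\geq-\frac12$. Also $\iota=r^{-k}\tilde w_1-\xi_1$, so that $2\ip{\hat P\xi}{l\iota}=-|\xi_1|^2+r^{-k}\ip{\xi_1}{\tilde w_1}$. By Eq.~\eqref{xi}, there are $c_0\in(0,1]$ and $C_0>0$, depending only on $k$, such that
$$
r\dot S\leq-c_0S+C_0\big(r^{-k}|\tilde w_1|+|f|\big),\qquad|\xi_1|\leq C_0S .
$$
(On $\{S=0\}$ one has $\dot S=0$ a.e.) Choose $\kappa'=c_0/(8C_0\bar f)$ and $\kappa=\kappa'c_0/(2C_0)$. Since $1-U^{-1}\leq(1-r^{-1})+\kappa'S$ on this set, we get
\begin{align*}
e^{-\kappa'S}\dot U=\dot r+\kappa'r\dot S&\leq-\frac12(1-r^{-1})-\frac{c_0}2\kappa'S+\frac{c_0|f|}{8\bar f}+Cr^{-k}|\tilde w_1|\\
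&\leq-\frac{c_0}2(1-U^{-1})+\frac{c_0|f|}{8\bar f}+Cr^{-k}|\tilde w_1| .
\end{align*}
When $U\geq2$, the first two terms of the last line add up to at most $-c_0/8$.

\emph{The set $\{\varrho>r\}$.} It is open, and $S=S_*$ on it. One has $|\phi|\leq|l||\iota|+\bar f$, $|\xi_1|\leq C_0S_*$ and $|\xi_1|\leq\varrho^{-k}|\tilde w_1|+|\iota|$. The left-hand side of Eq.~\eqref{xi} vanishes, so
$$
1+\dot\varrho\leq\frac{C_2}{S_*}\big(|\iota|+\bar f+\varrho^{-k}|\tilde w_1|\big),
$$
where $C_2$ depends only on $k$. Choose $S_*=\max(2C_2/\kappa,\,4C_2\bar f)$. Since $\dot r\geq\kappa|\iota|-\frac12$, the terms in $\iota$ cancel and
$$
e^{-\kappa'S_*}\dot U=2\dot\varrho-\dot r\leq-1+C\varrho^{-k}|\tilde w_1| .
$$

Now $\varrho\leq U\leq C\varrho$, and the two cases together show that, almost everywhere,
\begin{equation}\label{Udot}
\dot U\leq-c\,s(U-1)+CU^{-k}|\tilde w|+C|f|\,\mathbf 1_{\{U\leq2\}} .
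\end{equation}
Since $\xi$ is bounded, $N(\delta)\leq C\varrho^kS$. On the other hand $U^k\geq r+\kappa'\varrho^kS$. Hence
\begin{equation}\label{NU}
N(\delta)+r-1\leq C(U^k-1).
\end{equation}
Eqs.~\eqref{Udot} and \eqref{NU} exclude finite escape times. The function $W=U^{k+1}-1$ satisfies $\dot W\leq-c(U^k-1)+C(|\tilde w|+|f|)$, so Lemma~\ref{lem-comp} and Eq.~\eqref{NU} give the second inequality of Eq.~\eqref{filt-est}.

For the first one, take $W=(U^{k+1}-2^{k+1})_+$. On $\{W>0\}$ the last term of Eq.~\eqref{Udot} is absent and $\dot W\leq-cW^{k/(k+1)}+C|\tilde w|$. Thus $\|W^{k/(k+1)}\|\leq C\|\tilde w\|+\cB$. By Eq.~\eqref{NU}, we may choose $R_*$ so that $U\leq3$ implies $|\delta|\leq R_*$.

If $U\leq3$, then $\zeta$ lies in the ball onto which $\tilde\zeta$ is projected. Hence $|\hat\zeta-\zeta|\leq\min(|\tilde w|,2R_*)$, and $N(\hat\zeta-\zeta)\leq C|\tilde w|$. If $U>3$, then $|\hat\zeta-z|\leq R_*$ gives
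$$
N(\hat\zeta-\zeta)\leq C(N(\delta)+1)\leq CU^k\leq CW^{k/(k+1)} .
$$
The first inequality of Eq.~\eqref{filt-est} follows.\eop

{\bf Proof of Theorem~\ref{th-main}.} \emph{Sufficiency.} Take an estimator from Lemma~\ref{lem-lin}, and let $\tilde\zeta^j$ be the coordinates \eqref{jordan} of $\tilde x$. If $k_j=1$, set $\hat\zeta^j=\tilde\zeta^j$; for these blocks $N_j$ is equivalent to the norm. If $k_j\geq2$, let $\hat\zeta^j$ be the output of the filter \eqref{filter} driven by $\tilde\zeta^j$, with $f=B^jv$ and $\bar f=1+b|B^j|$. The control is
\begin{equation}\label{of}
u=-h\,\omega(\hat X),\qquad\hat X^j=\Lambda D_\ep\hat\zeta^j .
\end{equation}
This is a controller in the sense of Definition~\ref{def-stab}. Since $|v|\leq b$, the plant, then the estimator, then the filters have no finite escape time.

Let $E=\hat X-X$. All exponents in Eq.~\eqref{gauge} are at least one, so $N(E)\leq C\ep N(\hat\zeta-\zeta)$. Proposition~\ref{prop-filter} gives
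\begin{equation}\label{NE}
\|N(E)\|\leq C\ep\|\tilde x-x\|+\cB .
\end{equation}
We have $v=\sigma(-h\omega(X)+d')$ with $d'=d-h(\omega(X+E)-\omega(X))$. By Theorem~\ref{th-sf},
$$
h\|N(X)\|\leq\Gamma_*\|d'\|+\cB
$$
in each of the following two settings:
\begin{itemize}
\item[$(a)$] $h=1$, $\ep\in(0,\ep_0]$ arbitrary, and $\Gamma_*=\Gamma$;
\item[$(b)$] $\ep=\ep_0$, $h\geq1$ arbitrary, and $\Gamma_*=\Gamma_{\ep_0}$.
\end{itemize}
Estimate $d'$ by Eq.~\eqref{incr} with $\eta=1/(2\Gamma_*)$, and absorb the term in $N(X)$. Use then Eq.~\eqref{NE} and the bounds $|u|\leq Ch(N(X)+N(E))$ and $|v|\leq b(|u|+|d|)$. This yields
$$
h\|N(X)\|+\|u\|+\|v\|\leq C_*\big(\|d\|+h\ep\|\tilde x-x\|\big)+\cB .
$$
In each setting, $C_*$ is independent of the free parameter and of the linear estimator. By Eq.~\eqref{lin}, if
\begin{equation}\label{smallgain}
2C_*h\ep\mu\leq1,
\end{equation}
then
\begin{equation}\label{final}
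h\|N(X)\|+\|u\|+\tfrac12\|v\|\leq C_*\|d\|+C_*h\ep C_\mu\|w\|+\cB .
\end{equation}
This bounds $x$, $u$ and $v$. The estimator is a Hurwitz system driven by $Hx+w$, and the states of the filters are bounded by means of Eqs.~\eqref{lin} and \eqref{filt-est}. Hence Eq.~\eqref{FG} holds as soon as Eq.~\eqref{smallgain} does.

For Item $(i)$, use setting $(a)$ and the estimator of dimension $n$, and take $\ep$ small enough for Eq.~\eqref{smallgain}. The variables $z$ have total real dimension at most $n$, and there are at most $n/2$ variables $r$.

For Item $(ii)$, use setting $(b)$. Since $|x|\leq CN(X)$ with $C$ independent of $h$, Eq.~\eqref{final} gives $\gamma_d\leq CC_*/h$. Choose $h$ as large as desired, and then use (H3) to choose $\mu$ small enough for Eq.~\eqref{smallgain}.

\emph{Necessity.} Fix $\sigma\in\cS(a,b)$ and a controller satisfying Eq.~\eqref{FG} for this $\sigma$. By Remark~\ref{rem-gas}, all solutions tend to zero when $d=w=0$. Let $\psi^*A=\lambda\psi^*$ with $\psi\neq0$ and $\mathrm{Re}\,\lambda\geq0$. If $\psi^*B=0$ or $\mathrm{Re}\,\lambda>0$, then $|\psi^*x|$ is nondecreasing once it is large, because $|v|\leq b$. This is impossible, so (H1) holds. If $Ax_*=\lambda x_*$ and $Hx_*=0$ with $\mathrm{Re}\,\lambda\geq0$, then the real and imaginary parts of $e^{\lambda t}x_*$, together with $\chi=0$, are closed-loop solutions. Hence $x_*=0$, and (H2) holds.

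Suppose finally that $(\lambda,x_*,v_*)$ violates (H3). For $|v|\leq a$, one has $\ip z{\sigma(z)-v}\geq0$ on the sphere $|z|=|v|/a$. By Brouwer's theorem, $v=\sigma(d)$ for some $|d|\leq|v|/a$. By Filippov's selection lemma, $d$ can be chosen measurable in time when $v$ is.

Fix $\tau>0$ with $\tau|v_*|\leq a$, and set $\varphi(t)=\tau e^{\lambda(t-T)}$ on $[0,T]$. The real and imaginary parts of $\varphi x_*$ are then closed-loop solutions with $w=0$, $y=0$, $\chi=0$ and $|d|\leq|\varphi||v_*|/a$. Adding the two estimates \eqref{FG} for a finite $p$ gives
$$
|x_*|\leq\frac{2\gamma_d|v_*|}a+\frac{2\beta(|\varphi(0)||x_*|)}{\|\varphi\|_{p,T}} .
$$
The last term tends to zero as $T\to\infty$. Indeed, if $\mathrm{Re}\,\lambda>0$ its numerator tends to zero and its denominator increases, while if $\mathrm{Re}\,\lambda=0$ its numerator is constant and its denominator diverges. Thus $2\gamma_d|v_*|\geq a|x_*|>0$, and $\gamma_d$ cannot be arbitrarily small.\eop

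\begin{rem}\label{rem-explicit}
One aim of \cite{CHL} is to avoid solving equations on line. This can be achieved here too. We show in Appendix that the function of Lemma~\ref{lem-block} can be taken as
$$
V(X)=[X]^{k+1}\,\Pi\big([X]^{-1},D_{[X]}^{-1}X\big)-\Pi(1,0),\qquad[X]=\Big(1+\sum_{i=1}^k|X_i|^{\frac{2\,k!}{k-i+1}}\Big)^{\frac1{2\,k!}},
$$
where $\Pi$ is a real polynomial chosen off line. The whole controller is then built from arithmetic operations, radicals and maxima. We give no bound on the degree of $\Pi$.
\end{rem}

\section{Static feedbacks in the presence of measurement noise}

We now show that a dynamic controller is needed for the $n$-th integrator, even when every coordinate is measured.

\begin{theorem}\label{th-static}
Let $n\geq2$, $m=1$, and let $\sigma\in\cS(a,b)$ be locally Lipschitz. Let $k_s:\R^n\to\R$ be the sum of a continuous function and a bounded Borel function. Then there is no $\gamma>0$ and no nondecreasing $\beta:\R_+\to\R_+$ such that all solutions of $\dot x=J_nx+e_n\sigma(k_s(x+w)+d)$ satisfy
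$$
\|x\|_{\infty,T}\leq\gamma\big(\|d\|_{\infty,T}+\|w\|_{\infty,T}\big)+\beta(|x(0)|),\qquad T>0 .
$$
\end{theorem}

{\bf Proof.} Assume that $\gamma$ and $\beta$ exist. Choose a smooth $\phi:\R\to\R$ such that $\phi(t)-k_s(te_1)$ is bounded, and consider the vector fields
$$
F_i(x)=J_nx+e_n\sigma(\phi(x_1)+i),\qquad i=0,1 .
$$
They are locally Lipschitz and complete. Since $n\geq2$ they are divergence free, so their flows preserve Lebesgue measure. Let $\mathcal O$ be the open set of points reachable from the open unit ball by following these two fields forward in time, with finitely many switches.

Each such trajectory is a closed-loop solution, with $w=x_1e_1-x$ and with the uniformly bounded disturbance $d=\phi(x_1)-k_s(x_1e_1)+i$. Since $|x_1^{(n)}|\leq b$, Taylor's formula and the equivalence of norms on polynomials of degree less than $n$ give, on every interval of length $\tau\geq1$,
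$$
\sup|x_j|\leq C\big(\tau^{-1}\sup|x_1|+\tau^nb\big),\qquad2\leq j\leq n .
$$
For $\tau$ large enough, this yields $\|w\|_{\infty,T}\leq\frac1{2\gamma}\|x\|_{\infty,T}+C'$ for all $T\geq\tau$, with $C'$ independent of the trajectory. The assumed estimate then shows that $\mathcal O$ is bounded.

For $t\geq0$, the time-$t$ flow of $F_i$ maps $\mathcal O$ onto a subset of $\mathcal O$ with the same finite measure, hence onto a dense subset. It therefore maps the compact set $\overline{\mathcal O}$ onto itself, so $\overline{\mathcal O}$ is invariant in both time directions. At a point where $x_n$ is maximal on $\overline{\mathcal O}$, the last components of $F_0$ and $F_1$ must then vanish: $\sigma(\phi(x_1))=\sigma(\phi(x_1)+1)=0$. This is impossible, since $\sigma$ vanishes only at zero.\eop

\begin{rem}
The feedback of \cite{CHL} is locally bounded and agrees with a continuous function outside a compact set, so Theorem~\ref{th-static} applies to it.
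\end{rem}

\section{Appendix}

\subsection{Proof of Eq.~\eqref{Pobs} and of its control counterpart}

Let $\psi(t)=e^{-tJ_k^T}e_1$, whose entries $(-t)^{i-1}/(i-1)!$ are linearly independent functions. Then $J_k^T\psi=-\psi'$ and $G\psi=k\psi-t\psi'$. With $M=\psi\psi^T$ and $\varpi(t)=(1+t)^{-2k-1}$, set
$$
\hat P=\int_0^\infty\varpi M\,dt>0,\qquad\hat R=-\int_0^\infty\varpi'M\,dt>0 .
$$
Integrating by parts and using $(2k+1)\varpi+t\varpi'=-\varpi'$, one gets
$$
\hat PJ_k+J_k^T\hat P=-\int_0^\infty\varpi M'\,dt=e_1e_1^T-\hat R,\qquad\hat PG+G\hat P=\int_0^\infty\varpi(2kM-tM')\,dt=\hat R .
$$

Following Korobov \cite{Kor}, take now $\psi(t)=e^{-tJ_k}e_k$, for which $J_k\psi=-\psi'$ and $G\psi=\psi+t\psi'$. Set $M_0=\int_0^1\psi\psi^Tdt>0$ and $M_1=\int_0^1(1-t)\psi\psi^Tdt>0$. Integration by parts gives $J_kM_1+M_1J_k^T=e_ke_k^T-M_0$ and $GM_1+M_1G=M_0$. Hence $P=M_1^{-1}$ and $R=PM_0P>0$ satisfy
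\begin{equation}\label{Pctr}
PG+GP=R,\qquad PJ_k+J_k^TP=Pe_ke_k^TP-R .
\end{equation}

\subsection{Proof of Lemma~\ref{lem-block} and Remark~\ref{rem-explicit}}

For nonzero $(x_0,X)\in\R\times\KK^k$, define $\rho>0$ by
$$
\rho^{-2}x_0^2+|\xi|_P^2=1,\qquad\xi=D_\rho^{-1}X .
$$
By Eq.~\eqref{Pctr}, the derivative of the left-hand side with respect to $\log\rho$ is $-\Delta$, where $\Delta=2\rho^{-2}x_0^2+|\xi|_R^2>0$. So $\rho$ is well defined and real-analytic, and $\Delta\asymp1$ at the solution. The function $\Theta=\rho^{k+1}/(k+1)$ is homogeneous of degree $k+1$ for the dilations $(x_0,X)\mapsto(rx_0,D_rX)$. Set $V(X)=\Theta(1,X)-\Theta(1,0)$. It has the required invariance.

From now on $x_0=1$, so that $\rho\geq1$ and $|\xi|^2\asymp1-\rho^{-2}$. If $\rho\leq2$, then $N\asymp|X|\asymp|\xi|$. If $\rho\geq2$, then $|\xi|\asymp1$, and $N\asymp\rho^k$ because $|X_i|^{k/(k-i+1)}=\rho^k|\xi_i|^{k/(k-i+1)}$ and $|X|\leq C\rho^k$. In both cases,
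$$
N\asymp\rho^k|\xi|,\qquad s(N)\asymp|\xi|,\qquad1+N\asymp\rho^k,\qquad V\asymp\rho^{k+1}|\xi|^2 .
$$
Implicit differentiation gives $\nabla V=2\Delta^{-1}\rho^{k+1}D_\rho^{-1}P\xi$, and Eq.~\eqref{V1} follows. In particular $g=2\Delta^{-1}\rho^k(P\xi)_k$. By Eq.~\eqref{Pctr},
$$
\ip{\nabla V}{J_kX}=\Delta^{-1}\rho^k\big(|(P\xi)_k|^2-|\xi|_R^2\big)\leq C|\xi||g|-c\rho^k|\xi|^2,
$$
which is Eq.~\eqref{V3}. A second derivative of $\Theta$ with respect to $X_i$ and $X_{i'}$ is homogeneous of degree $i+i'-k-1\leq i-1$ and is bounded on the compact set $\{\rho=1\}$. It is thus at most $C\rho^{i-1}$ for $\rho\geq1$, which is Eq.~\eqref{V2}.

We turn to Remark~\ref{rem-explicit}. Extend $[X]$ to a function $[x_0,X]$, homogeneous of degree one, by replacing the term $1$ with $x_0^{2\,k!}$. Approximate $\Theta$ in the $C^2$ norm on $\{\frac12\leq[x_0,X]\leq2\}$ by a polynomial $\Pi$ in the real coordinates. After averaging, $\Pi$ is invariant under multiplication of $X$ by scalars of modulus one. Let $\Theta+\Xi$ be the homogeneous function of degree $k+1$ which equals $\Pi$ on $\{[x_0,X]=1\}$. Replacing $\Theta$ by $\Theta+\Xi$ in the definition of $V$ gives the announced formula.

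For any $\eta>0$, we can arrange that $\Xi$ and its derivatives of order at most two are bounded by $\eta$ on $\{[x_0,X]=1\}$. Since $\Xi$ is even in $X$, its gradient in $X$ vanishes at $(1,0)$. Taylor's formula for $\rho\leq2$ and homogeneity for $\rho\geq2$ give
$$
|\Xi(1,X)-\Xi(1,0)|\leq C\eta\rho^{k+1}|\xi|^2,\qquad|\partial_{X_i}\Xi(1,X)|\leq C\eta\rho^i|\xi| .
$$
Thus $V$ changes by at most $C\eta V$, its gradient by at most $C\eta N$, and each side of Eq.~\eqref{V3} by at most $C\eta\,\ell(N)$. Eqs.~\eqref{V1} and \eqref{V3} persist for small $\eta$, and Eq.~\eqref{V2} follows from homogeneity as before.

\subsection{Proof of Eqs.~\eqref{clf}, \eqref{size} and \eqref{incr}}

Write $\Phi_k=\Psi(g^{(k)})$ with $\Psi(g)=(1+|g|_{Q_k}^2)^{1/2}-1$. Then $0\leq\Psi\leq C\ell(|g|)$ and $|\nabla\Psi|\leq Cs(|g|)$. By Eqs.~\eqref{V1} and \eqref{V2}, and since $k_j\leq n$,
\begin{equation}\label{Phi}
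0\leq\Phi_k\leq C\ell(N^{(k)}),\qquad|\nabla\Phi_k|\leq Cs(N^{(k)})\big(1+N^{(k)}\big)^{1-1/n}\leq CN^{(k)} .
\end{equation}
As $B_\ep$ is bounded uniformly in $\ep$, Eq.~\eqref{size} follows for any fixed $\theta$.

It suffices to prove Eq.~\eqref{incr} with $\omega$ replaced by each of the maps $\nabla V_j$ and $\nabla\Phi_1$, which do not depend on $\ep$. Put $\bar N=N(X)+N(E)$. On the segment from $X$ to $X+E$ one has $N\leq C\bar N$, so Eq.~\eqref{V2} gives
$$
|\nabla V_j(X^j+E^j)-\nabla V_j(X^j)|\leq C|E^j|+C\sum_{i=2}^{k_j}\bar N^{(i-1)/k_j}|E^j_i| .
$$
Young's inequality with exponents $\frac{k_j}{i-1}$ and $\frac{k_j}{k_j-i+1}$ bounds this by $\eta\bar N+C_\eta N(E)$. By Eq.~\eqref{Phi}, the increment of $\nabla\Phi_1$ is at most $\eta\bar N$ when $\bar N$ exceeds a threshold depending on $\eta$. Below that threshold it is at most $C_\eta|E|$, by smoothness. This proves Eq.~\eqref{incr}.

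To prove Eq.~\eqref{clf}, fix $k$ and drop it from the notation. Thus $N$ now means $N^{(k)}$, and $N=N_0+N'$, where $N'$ collects the blocks $j\neq0$ and $N_0$ is replaced by zero if $k\geq2$. The invariance of $V_j$ gives $\ip{\nabla V_j}{\ii\nu_jX^j}=0$ and $Dg_j[\ii\nu_jX^j]=\ii\nu_jg_j$. Therefore
\begin{equation}\label{four}
\frac1\ep\ip{\nabla\cV}{A_\ep X}=-\frac{N_0^2}\ep+\sum_{j\neq0}\ip{\nabla V_j}{J_{k_j}X^j}+\theta\ip{\nabla\Psi}{\Omega g}+\ep\theta\ip{\nabla\Psi}{(Dg_j[J_{k_j}X^j])_j}.
\end{equation}
By Eqs.~\eqref{V3} and \eqref{young}, the second term is at most $-c\,\ell(N')+C\ell(|g|)$. The definition of $Q$ gives $2\ip{Qg}{\Omega g}\leq-|g|^2+C|g||Kg|$, so
$$
\ip{\nabla\Psi}{\Omega g}\leq-c\,\ell(|g|)+Cs(|g|)|Kg| .
$$
Fix $\theta$, the same for all $k$, so large that the terms in $\ell(|g|)$ add up to a nonpositive quantity.

One has $|X^j_{i+1}|\leq\min\big(N_j,N_j^{(k_j-i)/k_j}\big)$, so Eq.~\eqref{V2} yields $|Dg_j[J_{k_j}X^j]|\leq CN_j$. The last term of Eq.~\eqref{four} is thus at most $C\ep\,\ell(N)$. The form of the rows of $B_\ep$ and Eq.~\eqref{Phi} give $|\omega-Kg|\leq C(N_0+\ep N)$. Finally, $|g|\leq CN$ and $\ell(N)\leq C(\ell(N')+N_0^2)$. Collecting these estimates,
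$$
\frac1\ep\ip{\nabla\cV}{A_\ep X}\leq-(c-C\ep)\,\ell(N)-\Big(\frac1\ep-C\Big)N_0^2+Cs(N)\big(|\omega|+N_0\big).
$$
Apply Eq.~\eqref{young} to the last two products and use $\ell(N_0)\leq N_0^2$. For $\ep$ small enough, this gives Eq.~\eqref{clf}.

\subsection{Proof of Eq.~\eqref{sat}}

Let $z=-hY+d$. If $|d|\leq\frac a{4b}h|Y|$, then $|z|\geq\frac34h|Y|$ and
$$
h\ip Y{\sigma(z)}=\ip{d-z}{\sigma(z)}\leq s(|z|)\big(b|d|-a|z|\big)\leq-\frac{3a}8h|Y|\,s(h|Y|).
$$
Otherwise $h|Y|\leq C|d|$ and $|z|\leq C|d|$, so that
$$
\ip Y{\sigma(z)}+\frac a4|Y|\,s(h|Y|)\leq C|Y|\,s(|d|)\leq C\min\Big(|Y||d|,\frac{|d|}h\Big)=C\,s(h|Y|)\frac{|d|}h .
$$
Eq.~\eqref{sat} holds in both cases.

\begin{thebibliography}{99}
\bibitem{APA} V. Andrieu, L. Praly and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
\bibitem{Chi01} Y. Chitour, ``On the $L^p$-stabilization of the double integrator subject to input saturation,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 6, pp. 291--331, 2001.
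\bibitem{Chi21} Y. Chitour, ``Stabilisation of the complex double integrator by means of a saturated linear feedback,'' arXiv:2104.06302, 2021.
\bibitem{CHL} Y. Chitour, M. Harmouche and S. Laghrouche, ``$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design,'' arXiv:1411.6262, 2014.
\bibitem{Fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{Int. J. Control}, vol. 10, pp. 457--480, 1969.
\bibitem{Hau} M. L. J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol. 50, pp. 353--368, 1983.
\bibitem{Kor} V. I. Korobov, ``A general approach to the solution of the bounded control synthesis problem in a controllability problem,'' \emph{Math. USSR Sbornik}, vol. 37, 1980.
\bibitem{Lev} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, pp. 924--941, 2003.
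\bibitem{LCS} W. Liu, Y. Chitour and E. D. Sontag, ``On finite-gain stabilizability of linear systems subject to input saturation,'' \emph{SIAM J. Control Optim.}, vol. 34, pp. 1190--1219, 1996.
\bibitem{MM} M. Malisoff and F. Mazenc, \emph{Constructions of Strict Lyapunov Functions}, Springer, 2009.
\bibitem{Meg} A. Megretski, ``$L_2$ BIBO output feedback stabilization with saturated control,'' in \emph{Proc. 13th IFAC World Congress}, 1996.
\bibitem{PJ} L. Praly and Z.-P. Jiang, ``Linear output feedback with dynamic high gain for nonlinear systems,'' \emph{Systems Control Lett.}, vol. 53, 2004.
\bibitem{SHS} A. Saberi, P. Hou and A. A. Stoorvogel, ``On simultaneous global external and global internal stabilization of critically unstable linear systems with saturating actuators,'' \emph{IEEE Trans. Automat. Control}, vol. 45, pp. 1042--1052, 2000.
\bibitem{SH1} R. Seeber and H. Haimovich, ``Optimal robust exact differentiation via linear adaptive techniques,'' arXiv:2111.12638, 2021.
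\bibitem{SH2} R. Seeber and H. Haimovich, ``Deterministically optimal robust exact differentiators of arbitrary order,'' arXiv:2609.15564, 2026.
\bibitem{Son} E. D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Automat. Control}, vol. 34, pp. 435--443, 1989.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Automat. Control}, vol. 39, pp. 2411--2425, 1994.
\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems Control Lett.}, vol. 18, pp. 165--171, 1992.
\bibitem{WSGS} X. Wang, A. Saberi, H. F. Grip and A. A. Stoorvogel, ``Simultaneous external and internal stabilization of linear systems with input saturation and non-input-additive sustained disturbances,'' \emph{Automatica}, vol. 48, 2012.
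\end{thebibliography}

\end{document}
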